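# Revisiting the projection dimension of the modified Linformer with tight lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Linformer, and the modified self-attention of Verma (2021), avoid the quadratic cost of attention by projecting $n$ keys and values to $k$ rows. Both analyses assert that a Johnson–Lindenstrauss tail bound survives the exponential, and Verma deduces that $k=O(\varepsilon^{-2}\log d)$ suffices in head dimension $d$. We show that no input-independent projections satisfy this tail bound, even for logits in $[-1/2,1/2]$. We then determine the optimal $k$, up to an absolute constant, jointly in $n$, $d$, the error $\varepsilon$, the failure probability $\delta$ and the logit range $R\ge1$. For long sequences it is $\Theta(e^{2R}d/(\varepsilon^2\delta))$. The lower bound covers every method whose output is linear in the values, even if the values are not compressed. Without linearity the optimum drops to $\Theta(e^{2R}\log(d/\delta)/\varepsilon^2)$. It is attained by inserting one median into Verma's layer, which keeps the running time $O(nd^2)$.*

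## 1. Introduction and related work

Self-attention (Vaswani et al., 2017) takes time quadratic in the sequence length. Linformer (Wang et al., 2020, arXiv:2006.04768) lowers this cost by multiplying the keys and values by $k\times n$ matrices $E$ and $F$. Verma (2021, arXiv:2101.10277) combines these projections with separate softmaxes on queries and keys, a factorization also used by Shen et al. (arXiv:1812.01243). The analyses of Wang et al. and Verma draw $E,F$ independently of the input, and both claim an inequality which implies

$$\Pr\Big(\big|\langle e^{Ex},Fy\rangle-\langle e^x,y\rangle\big|>\varepsilon\|e^x\|\|y\|\Big)\le 2e^{-(\varepsilon^2-\varepsilon^3)k/4}.\tag{1}$$

Verma applies it to polynomially many (in $d$) pairs $(x,y)$ to reach $k=O(\varepsilon^{-2}\log d)$. Y. Chen et al. (2022, arXiv:2112.05359) observed that projecting inside the softmax departs from ordinary sketching. This leaves open whether better projections could deliver (1).

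Later lower bounds concern bits of memory or numbers of retained tokens. See Haris and Onak (2025, arXiv:2502.15955), Liberty, Andoni and Kleiner (2026, arXiv:2605.05602), and J. Chen et al. (2026, arXiv:2606.07205). The closest is J. Chen et al. (2026, arXiv:2610.35020). For bounded values, constant additive error and constant failure probability, they show that uniform sampling is nearly optimal among weighted token subsets when key–query similarities are small. We use the error scale of (1), allow arbitrary real linear measurements of the keys, and obtain the exact order in every parameter.

Polynomial dependence on $1/\delta$ is known for the empirical mean (Catoni, 2012) and for linear quadrature from point samples (Kunsch, 2023, arXiv:2309.09059). General projections escape it for ordinary inner products, by the Johnson–Lindenstrauss lemma. Our main finding is that they cannot escape it once the exponential is present.

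| Method | Projection dimension |
|---|---|
| What (1) would give | $O(\log(d/\delta)/\varepsilon^2)$ |
| Gaussian $E$, any use of the sketch | $\Omega(e^R\sqrt{n\log(d/\delta)}/\varepsilon)$ |
| Best method linear in the values | $\Theta(e^{2R}d/(\varepsilon^2\delta))$ |
| Best method without this restriction | $\Theta(e^{2R}\log(d/\delta)/\varepsilon^2)$ |

**Table 1:** Projection dimension for sufficiently large $n$. The last three rows are proved here.

## 2. Background

Norms are Euclidean unless marked, and $\sigma$ is the softmax. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

**The modified self-attention:**
Absorb the learned weights and the scaling into $Q,K,V\in\mathbb R^{n\times d}$. Write $K^a,V^b$ for columns, and let $H$ be the row-wise softmax of $Q$. The context mapping matrix and its projected version have rows

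$$P_i=\sum_{a=1}^d H_{ia}\,\sigma(K^a),\qquad \tilde P_i=\sum_{a=1}^d H_{ia}\,F^T\sigma(EK^a).$$

Verma's layer outputs $\tilde PV$. An input has *range at most $R$* if, in each column of $K$, any two entries differ by at most $R$.

**Schemes:**
A *scheme of dimension $k\ge1$* draws a seed $\omega$ independently of the input and a matrix $E=E(\omega)\in\mathbb R^{k\times n}$. Its output $Y\in\mathbb R^{n\times d}$ is any measurable function of $(\omega,Q,EK,V)$. It is *value-linear* if $Y=ZV$ for some $Z=Z(\omega,Q,EK)$. Verma's layer is value-linear for every distribution of $(E,F)$.

A scheme is *accurate* if, for every input of range at most $R$, with probability at least $1-\delta$,

$$|Y_{ib}-\langle P_i,V^b\rangle|\le\varepsilon\|P_i\|\|V^b\|\quad\text{for all } i,b.\tag{2}$$

**Brascamp–Lieb inequality (1976):**
Let $t$ have density proportional to $e^{-U}$ on a convex subset of an affine space, with $\nabla^2U\succeq\kappa I$. Then $\operatorname{Var}G(t)\le\kappa^{-1}\mathbb E\|\nabla G(t)\|^2$ for smooth $G$.

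**Paley–Zygmund inequality:**
For $X\ge0$ and $0<a<1$, we have $\Pr(X\ge a\mathbb EX)\ge(1-a)^2(\mathbb EX)^2/\mathbb EX^2$.

**Bennett's inequality:**
Suppose a finite population has variance at most 1, and every member is within $b$ of the mean. Then the average of $k$ samples differs from the mean by more than $a$ with probability at most $2(1+ab)^{-ka/(2b)}$. This also holds without replacement (Hoeffding, 1963, Theorem 4).

## 3. Method

Throughout, $n,d\ge1$, $R\ge1$, $0<\delta\le1/10$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Put

$$\eta=\varepsilon e^{-R},\qquad M=d/\delta,\qquad L=\log M,\qquad g(N)=1+\frac{L}{\log(e+N/L)}.$$

**Theorem 1.** *The least dimension of an accurate value-linear scheme is*

$$k\asymp\min\left\{n,\ \frac{M}{\eta^2},\ \frac{\sqrt{n\,g(\eta^2n)}}{\eta}\right\}.$$

*Verma's layer attains it when $E=F$ selects a uniformly random set of $k$ tokens.*

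**Theorem 2.** *The least dimension of an accurate scheme is $k\asymp\min\{n,L/\eta^2\}$. If $E$ has i.i.d. centered Gaussian entries, accuracy requires $k\ge c\min\{n,\sqrt{nL}/\eta\}$.*

For example, fix $\varepsilon,\delta,R$ and let $2\le d\le n$. The two optima are then $\Theta(\min\{d,\sqrt n\})$ and $\Theta(\log d)$.

### 3.1 Proof that a projection reveals little about squares

Let $f$ be the probability density proportional to $(1-t^2)^4$ on $[-1,1]$. Define

$$\psi(t)=t^2-\tfrac1{11},\qquad h(t)=\tfrac1{132}(1-t^2)^2f(t).$$

Then $|\psi|\le1$ on $[-1,1]$, and differentiation gives $h''=\psi f$. Hence

$$\int\psi f=0,\qquad \gamma:=\int e^{t/2}\psi f=\frac14\int e^{t/2}h>0.$$

For $|\beta|\le1/2$, the function $f_\beta=(1+\beta\psi)f$ is also a density.

**Lemma 1.** *Let $t_1,\dots,t_n$ be independent with densities $f_{\beta_1},\dots,f_{\beta_n}$, and suppose $\beta_j=0$. For every orthogonal projection $\Pi$,*

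$$\big\|\mathbb E[\psi(t_j)\mid\Pi t]\big\|_{L^2}\le C\,\Pi_{jj}.$$

The Gaussian analogue is the classical identity for the second Hermite polynomial. A first-order analogue underlies Zamir's (1998) Fisher information inequality. We need bounded variables, and we need $\Pi_{jj}$ rather than its square root.

*Proof.* Let $u=\Pi e_j$, so $\|u\|^2=\Pi_{jj}$. If $G$ is a smooth function of $\Pi t$, then $\partial_j^2G=\partial_u^2G$. The function $W(t)=h(t_j)\prod_{a\ne j}f_{\beta_a}(t_a)$ is $C^2$ with compact support. Integrating by parts,

$$\mathbb E[\psi(t_j)G]=\int G\,\partial_j^2W=\int W\partial_j^2G=\int W\partial_u^2G=\int G\,\partial_u^2W.$$

Put $A_a=(f'_{\beta_a}/f_{\beta_a})(t_a)$ and $B_a=(f''_{\beta_a}/f_{\beta_a})(t_a)$. The ratio of $\partial_u^2W$ to the density of $t$ is

$$u_j^2\psi(t_j)+2u_j\frac{h'}f(t_j)\sum_a u_aA_a+\frac hf(t_j)\Big(\sum_a u_a^2B_a+\sum_{a\ne b}u_au_bA_aA_b\Big),$$

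where all sums omit $j$.

The functions $h/f$ and $h'/f$ are bounded. Also $|A_a|,|B_a|\le C(1-t_a^2)^{-2}$, so their second moments are bounded. The $A_a$ are independent and centered, so the products $A_aA_b$ for distinct unordered pairs are orthogonal. Each term therefore has $L^2$ norm at most $C\|u\|^2$.

Thus $|\mathbb E[\psi(t_j)G]|\le C\Pi_{jj}\|G\|_{L^2}$. Such $G$ are dense among square-integrable functions of $\Pi t$, which proves the lemma. ∎

**The hard keys:**
Choose a large absolute constant $m_0\ge3/\varepsilon_0^2$. The lower bounds are trivial for $n<m_0$, so assume $n\ge m_0$. Set

$$m=\max\{m_0,\lceil ne^{2-2R}\rceil\},\qquad\lambda=\sqrt{n/m}\in[1,e^{R-1}].$$

Either $m=m_0$ or $m\asymp ne^{-2R}$.

Let $S$ be a uniformly random set of $m$ tokens. For $t\in[-1,1]^n$, let

$$x=(\log\lambda)\mathbf 1_S+t/2.$$

Take $Q=0$ and make every column of $K$ equal to $x$. This input has range at most $R$, and $P_i=\sigma(x)$ for all $i$. Columns of $V$ will be supported on $S$, and we regard them as vectors in $\mathbb R^m$.

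Let $w$ be the restriction of $(n/\lambda)\sigma(x)$ to $S$. Using $m\lambda\le m\lambda^2=n$, we get

$$w_j=\theta e^{t_j/2}\le e,\qquad\theta=\frac n{\sum_je^{x_j}}\in[\tfrac14,\sqrt e],\qquad\frac n\lambda\|\sigma(x)\|\le e\sqrt{2m}\le4\sqrt m.$$

Multiply the first row of $Y$ by $n/\lambda$. For any columns $y^1,\dots,y^d$ chosen without looking at $\omega$, accuracy implies that with probability at least $1-\delta$,

$$\text{every }\langle w,y^b\rangle\text{ is estimated to within }4\varepsilon\sqrt m\,\|y^b\|.\tag{3}$$

Let $\Pi$ be the projection onto the row space of $E$. Given $(\omega,S)$, the sketch $EK$ is a function of $\Pi t$. Since $\operatorname{tr}\Pi\le k$,

$$\mathbb E\sum_{j\in S}\Pi_{jj}\le km/n.\tag{4}$$

### 3.2 Proof that value-linear schemes need a large dimension

We first show that the error vector must have a few very large coordinates. We then construct values that find them.

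Let the $t_j$ be i.i.d. with density $f$. We may assume $k\le c_0n$ for a small constant $c_0$. Let $\zeta$ be the restriction to $S$ of $n/\lambda$ times the first row of $Z$, and put $D=\zeta-w$. The error on a column $y$ is $\langle D,y\rangle$, and $D$ does not depend on $V$.

**Lemma 2.** *Let $c_1=\gamma/16$. There is an integer $J\le m$ with $c/\varepsilon^2\le J\le Ckm/n$ such that, with probability at least $1/5$,*

$$\|D\|\le8\varepsilon m\quad\text{and the } J\text{ largest }|D_j|\text{ sum to at least }c_1m.\tag{5}$$

*Proof.* Write $\Psi=(\psi(t_j))_{j\in S}$ and $\mu=\mathbb E[\Psi\mid\omega,S,\Pi t]$. Consider five events.

(a) $|\langle D,\Psi\rangle|\le4\varepsilon m$. By (3) with the column $\Psi$, this fails with probability at most $1/10$.

(b) $\|D\|\le8\varepsilon m$. For uniform signs $y$, we have $\mathbb E_y\langle D,y\rangle^4\le3\|D\|^4$. Paley–Zygmund gives $\Pr_y(|\langle D,y\rangle|\ge\|D\|/2)\ge3/16$. By (3), the event fails with probability at most $16\delta/3\le8/15$.

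(c) $\langle w,\Psi\rangle\ge\gamma m/8$. The variables $e^{t_j/2}\psi(t_j)$ are bounded and independent with mean $\gamma$, and $\theta\ge1/4$. By Chebyshev's inequality, the event fails with probability at most $1/20$ if $m_0$ is large.

(d) $\|\mu\|_1\le C_1km/n$. By Lemma 1, (4) and Markov's inequality, this fails with probability at most $1/20$ for a suitable constant $C_1$.

(e) $|\langle\zeta,\Psi-\mu\rangle|\le4\|\zeta\|$. Given $(\omega,S,\Pi t)$, the vector $\zeta$ is fixed, and $t$ has density proportional to $\prod_jf(t_j)$ on a slice of the cube. Since $-(\log f)''\ge8$ and $|\psi'|\le2$, Brascamp–Lieb bounds the conditional variance of $\langle\zeta,\Psi\rangle$ by $\|\zeta\|^2/2$. The event fails with probability at most $1/32$.

All five hold with probability more than $1/5$. In that case $\|\zeta\|\le8\varepsilon m+e\sqrt m$, and

$$\begin{aligned}\langle D,\mu\rangle&=\langle w,\Psi\rangle+\langle D,\Psi\rangle-\langle\zeta,\Psi-\mu\rangle-\langle w,\mu\rangle\\&\ge\gamma m/8-36\varepsilon m-4e\sqrt m-eC_1c_0m\ \ge\ c_1m,\end{aligned}$$

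provided $\varepsilon_0,c_0$ are small and $m_0$ is large.

Since $|\mu_j|\le1$, we have $\|\mu\|^2\le\|\mu\|_1$. Cauchy–Schwarz with (b) and (d) now gives $C_1km/n\ge c_1^2/(64\varepsilon^2)\ge1$. Take $J=\lceil C_1km/n\rceil$, which is at most $2C_1km/n\le m$. Because $\|\mu\|_\infty\le1$ and $\|\mu\|_1\le J$, the sum of the $J$ largest $|D_j|$ is at least $\langle D,\mu\rangle$. ∎

Put $T=\varepsilon^2J$, $N=\varepsilon^2m$ and $c_2=c_1^2/256$, so that $c\le T\le N$. An *$s$-sparse test* is a vector with independent uniform signs on a uniformly random set of $s$ coordinates, and zeros elsewhere. Sparse vectors play a similar role in lower bounds for hashing-based embeddings (Kane and Nelson, 2014; Freksen, Kamma and Larsen, 2018).

**Lemma 3.** *There is a random vector $y$, with law depending only on $m,J,\varepsilon$, such that every $D$ satisfying (5) has $\Pr(|\langle D,y\rangle|>4\varepsilon\sqrt m\|y\|)\ge\pi$, where*

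$$\pi=\begin{cases}c/T&\text{if }T^2\le c_2N,\\[2pt] \dfrac cT\Big(\dfrac T{2eN}\Big)^{s},\quad s=\Big\lceil\dfrac{T^2}{c_2N}\Big\rceil,&\text{otherwise.}\end{cases}$$

*Proof. First case.* For $i\ge0$, let $\tau_i=2^ic_1m/(2J)$, and let $n_i$ count the coordinates with $|D_j|\ge\tau_i$. Coordinates below $\tau_0$ contribute at most $c_1m/2$ to the sum in (5). Therefore

$$\sum_i\tau_in_i\ge c_1m/4,\qquad\tau_i^2n_i\le64\varepsilon^2m^2.$$

Let $s_i=\lfloor\tau_i^2/(64\varepsilon^2m)\rfloor$. The case assumption gives $s_i\ge1$, and the second inequality gives $s_in_i\le m$.

Choose $i$ with probability $2^{-i-1}$ and let $y$ be an $s_i$-sparse test. If $s_i>m$, take $y=0$; in that case $n_i=0$. The support meets one of the $n_i$ large coordinates with probability at least

$$1-e^{-s_in_i/m}\ge\frac{s_in_i}{2m}\ge\frac{\tau_i^2n_i}{256\varepsilon^2m^2}.$$

If it does, at least one of the two signs at that coordinate makes $|\langle D,y\rangle|\ge\tau_i>4\varepsilon\sqrt{ms_i}$. The total probability is thus at least

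$$\sum_i2^{-i-1}\frac{\tau_i^2n_i}{512\varepsilon^2m^2}=\frac{\tau_0\sum_i\tau_in_i}{1024\varepsilon^2m^2}\ge\frac cT.$$

*Second case.* Here $s\le2T^2/(c_2N)\le J$, since $J\le m$ and $\varepsilon_0$ is small. Let $y$ be an $s$-sparse test. With probability at least

$$2^{-s}\binom Js\Big/\binom ms\ge\Big(\frac J{2em}\Big)^s=\Big(\frac T{2eN}\Big)^s,$$

its support lies among the $J$ largest coordinates of $|D|$ and its signs agree with those of $D$ (count zero as positive).

Given this event, $X=\langle D,y\rangle$ is a sum of $s$ draws without replacement from these $J$ magnitudes. So

$$\mathbb EX\ge c_1sm/J,\qquad\operatorname{Var}X\le s\|D\|^2/J\le CT(\mathbb EX)^2.$$

By Paley–Zygmund, $X\ge c_1sm/(2J)$ with conditional probability at least $c/T$. By the choice of $s$, this value is at least $8\varepsilon\sqrt{ms}$. ∎

**The lower bound in Theorem 1.** If $m=m_0$, Lemma 2 already gives $k\ge cn$. Otherwise $N\asymp\eta^2n$ and $T\le C\eta^2k$. Changing $N$ by a constant factor changes $g(N)$ by at most a constant factor. It therefore suffices to prove

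$$T\ge c\min\{M,\sqrt{Ng(N)}\}.\tag{6}$$

Fill $V$ with $d$ independent tests from Lemma 3. By (3) and Lemma 2,

$$\tfrac15(1-e^{-\pi d})\le\delta.$$

As $5\delta\le1/2$, this gives $\pi\le10/M$. In the first case of Lemma 3, (6) follows at once.

In the second case, $T^2>c_2N$. With $\rho=N/T\ge1$, we also have $M\le CT(2e\rho)^s$. So one of the factors $CT$ and $(2e\rho)^s$ is at least $\sqrt M$.

If $CT\ge\sqrt M$, then $N\ge ce^{L/2}$. Hence $g(N)\le C$, and (6) follows from $T^2>c_2N$.

If $(2e\rho)^s\ge\sqrt M$, then

$$L\le C\frac{T^2}N\log(2e\rho)=C\frac N{\rho^2}\log(2e\rho).$$

Using $\log(2e\rho)\le2\rho$ gives $\rho\le CN/L$. Substituting this into the logarithm gives $T^2\ge cNL/\log(e+N/L)$. Together with $T^2>c_2N$, this proves (6). ∎

### 3.3 Proof of the lower bound for all schemes

We plant a sign vector in the keys and bound the information that reaches the sketch. This general strategy is familiar from sparse recovery (Price and Woodruff, 2011). Lemma 1 makes it work for bounded logits.

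If $\varepsilon^2m<3$, increase $\varepsilon$ to $\sqrt{3/m}\le\varepsilon_0$, which preserves accuracy. Put

$$\beta=80\varepsilon/\gamma\le\tfrac12,\qquad\Lambda=\min\{L,\varepsilon^2m\}\ge\log10,\qquad\varphi=e^{-4\varepsilon^2m}.$$

Draw $\xi\in\{\pm1\}^m$ uniformly and index it by $S$. Given $S$ and $\xi$, let the $t_j$ be independent, with density $f_{\beta\xi_j}$ on $S$ and $f$ elsewhere.

The variables $\xi_je^{t_j/2}$, $j\in S$, are independent with mean $\beta\gamma=80\varepsilon$. Hoeffding's inequality, with $\theta\ge1/4$ and $w_j\le e$, gives

$$\Pr(\langle w,\xi\rangle<18\varepsilon m)\le\varphi,\qquad\Pr(\langle w,y\rangle>8\varepsilon m)\le\varphi,\tag{7}$$

where $y$ is an independent uniform sign vector.

Let $d'=\min\{d,\lceil e^{\varepsilon^2m}\rceil\}$. Given $(\omega,S,\Pi t)$, we test a candidate sign vector as follows. Put it in a uniformly random one of the first $d'$ columns of $V$. Fill the other $d'-1$ with fresh signs, and the remaining columns with zeros. Run the scheme, and accept if the candidate is the only one of the $d'$ columns whose estimate exceeds $12\varepsilon m$.

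By (3) and (7), the candidate $\xi$ is accepted with probability at least $1-\delta-d'\varphi\ge3/4$. For an independent uniform candidate, its position is independent of everything the scheme sees. It is therefore accepted with probability at most $(\delta+d'\varphi)/d'\le2e^{-\Lambda}$. Data processing for relative entropy gives

$$I(\xi;\Pi t\mid\omega,S)\ge\tfrac34(\Lambda-\log2)-\log2\ge\Lambda/5.$$

On the other hand,

$$I(\xi;\Pi t\mid\omega,S)\overset{(a)}\le\mathbb E_S\sum_{j\in S}I(\xi_j;\Pi t\mid\omega,\xi_{-j})\overset{(b)}\le C\beta^2\,\mathbb E\sum_{j\in S}\Pi_{jj}^2.$$

Step (a) is the chain rule for fixed $S$, together with independence of the signs. For (b), fix $\omega,S,\xi_{-j}$. Averaging over $\xi_j$ gives $t_j$ the density $f$. Let $\mu_j=\mathbb E[\psi(t_j)\mid\Pi t]$ under this averaged law. Relative to that law, $\Pi t$ given $\xi_j$ has density $1+\beta\xi_j\mu_j$. Relative entropy is at most the $\chi^2$ divergence, which equals $\beta^2\mathbb E\mu_j^2$, and Lemma 1 applies.

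We conclude that

$$\varepsilon^2\,\mathbb E\sum_{j\in S}\Pi_{jj}^2\ge c\Lambda.\tag{8}$$

By (4) and $\Pi_{jj}\le1$, this gives $k/n\ge c\Lambda/(\varepsilon^2m)$. If $m=m_0$ or $\varepsilon$ was increased, then $\varepsilon^2m\le C$ and so $k\ge cn$. Otherwise $\varepsilon^2m\asymp\eta^2n$, and $k\ge c\min\{n,L/\eta^2\}$.

For Gaussian $E$ with $k<n$, the entry $\Pi_{jj}$ has the $\mathrm{Beta}(k/2,(n-k)/2)$ law. Thus

$$\mathbb E\,\Pi_{jj}^2=\frac{k(k+2)}{n(n+2)}\le\frac{3k^2}{n^2}.$$

Now (8) gives $(k/n)^2\ge c\Lambda/(\varepsilon^2m)$. The same two cases yield $k\ge c\min\{n,\sqrt{nL}/\eta\}$. ∎

### 3.4 Method to construct projections that match the bounds

The choice $E=F=I$ is exact, and we use it whenever a dimension below would exceed $n$. Otherwise let $E=F$ select a uniformly random set $U$ of $k$ tokens.

Let $p=\sigma(K^a)$, so that $p_j\le e^R/n$. Define

$$\Delta(p,y)=\frac nk\sum_{j\in U}p_jy_j-\langle p,y\rangle.$$

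Call $(p,y)$ *good* if $|\Delta(p,y)|\le\varepsilon\|y\|/(4\sqrt n)$. If $(p,y)$ and $(p,\mathbf 1)$ are both good, then

$$\big|\langle\sigma(EK^a),Fy\rangle-\langle p,y\rangle\big|=\frac{|\Delta(p,y)-\langle p,y\rangle\Delta(p,\mathbf 1)|}{1+\Delta(p,\mathbf 1)}\le\frac\varepsilon3\Big(\frac{\|y\|}{\sqrt n}+\langle p,|y|\rangle\Big).\tag{9}$$

The right side is affine in $p$, so averaging with the weights $H_{ia}$ replaces $p$ by $P_i$. Since $\|P_i\|\ge1/\sqrt n$, the bound (9) for all columns of $K$ and $V$ implies (2).

In this subsection, write $T=\eta^2k$, $N=\eta^2n$ and $C_2=96^2e$. The next lemma uses truncation in the manner of Fuk and Nagaev (1971).

**Lemma 4.** *Let $r\ge1$ be an integer with $T\ge C_2r$ and $r-1\le T^2/(144N)$. Put $q=(C_2r/T)^r$. Then (2) fails with probability at most $2dq+4d^2q^2$.*

*Proof.* Let $y$ be a nonzero column of $V$ or the vector $\mathbf 1$, scaled to unit norm. Put

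$$v_j=\sqrt n|y_j|,\qquad X_j=n^{3/2}e^{-R}p_jy_j.$$

Then $|X_j|\le v_j$ and $\sum_jv_j^2=n$. The pair $(p,y)$ is good exactly when the sample mean of $X$ is within $\eta/4$ of its population mean.

Let $B=\eta k/(96r)$, and call $j$ *heavy* if $v_j>B$. There are at most $n/B^2$ heavy tokens. The probability that $U$ contains at least $r$ of them is at most $(ek/(rB^2))^r=q$. This event does not depend on $p$.

Outside this event, heavy tokens contribute at most $\sqrt{(r-1)n}/k\le\eta/12$ in absolute value to the sample mean, by Cauchy–Schwarz. They contribute at most $1/B\le\eta/12$ to the population mean.

Replace the heavy $X_j$ by zero and apply Bennett's inequality with $a=\eta/12$ and $b=2B$. The remaining deviation exceeds $\eta/12$ with probability at most $2(576r/T)^{2r}\le2q^2$.

A union bound over at most $d+1$ vectors $y$ and $d(d+1)$ pairs $(p,y)$ finishes the proof. ∎

**The upper bound in Theorem 1.** It suffices to make $q\le1/(10M)$. Taking $r=1$ and $T\ge10C_2M$ does so with $k=O(M/\eta^2)$.

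For the last term of the minimum, we may assume $N\ge L$, since otherwise that term is at least $n/2$. Write $g=g(N)\le2L$. Take $r=\lceil2g\rceil\le3g$ and $T\ge C_3\sqrt{Ng}$. For a large constant $C_3$, the hypotheses of Lemma 4 hold, and

$$\frac T{C_2r}\ge\frac{C_3}{3C_2}\sqrt{\frac N{2L}}\ge10\sqrt{e+N/L}.$$

Hence $q\le\frac1{10}(e+N/L)^{-g}\le1/(10M)$, with $k=O(\sqrt{ng}/\eta)$. ∎

**The upper bound in Theorem 2.** We use the standard median amplification (Jerrum, Valiant and Vazirani, 1986; Alon, Matias and Szegedy, 1999).

With $\lceil128/\eta^2\rceil$ sampled tokens, Chebyshev's inequality shows that a fixed pair is good with probability at least $7/8$. So each entry of the $d\times d$ matrix

$$\big(\langle\sigma(EK^a),FV^b\rangle\big)_{a,b}$$

satisfies the error bound (9) with probability at least $3/4$.

Compute $\nu$ independent copies of this matrix, where $\nu$ is the least odd integer above $8\log(d^2/\delta)$. Take their entrywise median and multiply it on the left by $H$. By Hoeffding's inequality, all medians satisfy the bound (9) except with probability $d^2e^{-\nu/8}\le\delta$. Thus (2) holds.

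The stacked projections have $O(L/\eta^2)$ rows. When this number is at most $n$, the running time is $O(nd^2)$. ∎

### 3.5 Proof that the claimed tail bound fails

The lower bounds use a single attention vector $\sigma(x)$ and its sketch $Ex$. Ordinary softmax attention produces the same vector when $x$ is the first column of $K$, the other columns are zero, and the query is $e_1$. The upper bounds also apply to a single vector $p$. So both theorems hold for Linformer, with accuracy required for each fixed query whose logits have range at most $R$.

The lower bounds also hold with $e^x$ in place of $\sigma(x)$. One rescales by $1/\lambda$ instead of $n/\lambda$, which makes $\theta=1$.

Now take $d=R=1$, so that $x\in[-1/2,1/2]^n$. Let $C/\varepsilon^2\le k\le c\sqrt n/\varepsilon$. By Theorem 1, for every distribution of $(E,F)$ there are such an $x$ and a vector $y$ with

$$\Pr\Big(\big|\langle e^{Ex},Fy\rangle-\langle e^x,y\rangle\big|>\varepsilon\|e^x\|\|y\|\Big)\ge\frac c{\varepsilon^2k}.$$

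This contradicts (1) once $\varepsilon^2k$ is large. ∎

## 4. Conclusion

We determined the optimal dimension of input-independent projections for the modified self-attention under the guarantee (2). For long sequences, the proposed $\log d$ must be replaced by $d$ as long as the output is linear in the values. Among such methods, no projection improves on uniform token sampling by more than a constant factor. A median restores the logarithm, and that bound is optimal among all uses of a linear sketch of the keys. These are worst-case results for $R\ge1$. They do not cover projections computed from the input, or inputs with additional structure.
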